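# KULLBACK–LEIBLER CONVERGENCE RATES OF SIEVE MLES WITHOUT BOUNDS ON LIKELIHOOD RATIOS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\mathscr F$ be a family of densities covered by $\exp(n\varepsilon^2)$ Kullback–Leibler balls of radius $\varepsilon^2$, where $n\varepsilon^2\ge\log n$. No envelope, convexity or bound on density ratios is assumed. We construct a nonrandom sieve of at most $\exp(Cn\varepsilon^2)$ densities and a sieve MLE with tolerance $C\varepsilon^2$. With any prescribed probability, its Kullback–Leibler loss is at most a constant times the sum of $1/n$ and the minimax risk for $\lfloor n/2\rfloor$ observations. If the covering holds in a Rényi divergence of order greater than 1, the bound holds in expectation. For exact maximizers of the likelihood, on an infinite sample space, we obtain the rate $\varepsilon^2\log(en\varepsilon^2)$. We also show that, for every family of finite Kullback–Leibler radius, local Kullback–Leibler entropy determines which rates are attainable, among those satisfying a doubling condition. In particular, the minimax risk is $O(1/n)$ if and only if this entropy is bounded.

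*Key words and phrases.* Sieve, maximum likelihood, Kullback–Leibler number, local metric entropy, minimax risk.

## 1. Introduction

Let $Y=(Y_1,\dots,Y_n)$ be an i.i.d. sample from a density $p\in\mathscr F$ on a $\sigma$-finite space $(\mathscr Y,\mathscr A,\mu)$. Write

$$K(p,q)=\int p\log(p/q),\qquad h(p,q)=\|p^{1/2}-q^{1/2}\|_2,\qquad q^n(Y)=\prod_{i=1}^n q(Y_i),$$

and recall that $h^2\le K$. The minimax risk for $k$ observations is

$$R_k=\inf_f\sup_{p\in\mathscr F}E_pK(p,f),$$

where $f$ ranges over jointly measurable density estimators. Thus $R_0$ is the Kullback–Leibler radius of $\mathscr F$. Following Wong and Shen (1995), an estimator $\hat q$ with values in a sieve $\mathscr F_n$ is an *$\eta$-sieve MLE* if

$$\hat q^{\,n}(Y)\ge e^{-n\eta}\sup_{q\in\mathscr F_n}q^n(Y).$$

Wong and Shen asked whether maximizing the likelihood over a sieve is an optimal method of estimation. They also asked whether the equation "entropy $=n\varepsilon^2$" of Le Cam (1973) and Birgé (1983) gives a lower bound. For Hellinger loss they answered both questions up to logarithms, assuming integrable local envelopes. Their Corollary 1 states a Kullback–Leibler bound with a further logarithm. Its proof uses a pointwise bound on $p/\hat q$, which is available when one integrable envelope dominates all of $\mathscr F$.

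We treat both questions for Kullback–Leibler loss, which is the loss that the likelihood estimates. The difficulty is that a density can fit the sample very well and still vanish on part of the support of $p$, in which case its loss is infinite.

Accordingly, the general theory of sieve and penalized likelihood estimators assumes approximation in $K$ but concludes convergence in $h$ or in a comparable divergence [Wong and Shen (1995), Barron and Cover (1991), Zhang (2006)]. Returning to $K$ requires a condition on density ratios; see Kaji (2026) for recent results on such conditions.

The standard general upper bound in $K$ is obtained by averaging. Given densities $s_j$ with weights $\pi_j$ summing to at most 1, the progressive mixture rule based on $k$ observations is a data-dependent mixture $f$ of the $s_j$ such that, for every density $p$,

$$E_pK(p,f)\le\min_j\Big\{K(p,s_j)+\frac{\log(1/\pi_j)}{k+1}\Big\}\tag{1.1}$$

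[Barron (1987), Yang and Barron (1999), Catoni (2004)]. Compton, Lugosi, Mourtada, Qian and Zhivotovskiy (2026) obtain optimal deviation bounds for finite families and their convex hulls, again with mixtures. They also observe that no rule selecting a member of a finite family has a distribution-free guarantee in $K$. We show that selection succeeds once the family is replaced by a suitable fixed sieve of comparable entropy.

The starting point is an elementary substitute for the triangle inequality. We use the conventions $0/0=0$ and $c/0=\infty$ for $c>0$.

**LEMMA 1.** *For densities $p,q,f_1,f_2$, put $S(q)=\int\{(f_1f_2)^{1/2}-q\}^2/q$. Then*

$$K(p,q)\le K(p,f_1)+K(p,f_2)+S(q).$$

**PROOF.** Assume that the right side is finite. Then $f_1$, $f_2$ and $q$ are positive almost everywhere on $\{p>0\}$. On this set,

$$\log\frac pq=\log\frac p{f_1}+\log\frac p{f_2}+\log\frac{f_1f_2}{pq}\le\log\frac p{f_1}+\log\frac p{f_2}+\frac{f_1f_2}{pq}-1.$$

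Integrate against $p$ and use the identity

$$S(q)=\int f_1f_2/q-1+h^2(f_1,f_2).\tag{1.2}$$

$\square$

Suppose that $f_1$ and $f_2$ are one estimator applied to the two halves of the sample. Then $S(q)$ is a statistic, and it certifies that $q$ is close to the unknown $p$. By independence, $\int f_1f_2/q$ has mean exactly 1 when $q$ is the mean of the estimator. Such means resemble the bootstrap predictive densities of Harris (1989), and our sieves are built from them.

To state the approximation condition, let $\rho_\alpha(p,q)=\alpha^{-1}\{\int p(p/q)^\alpha-1\}$ for $0<\alpha\le1$, and let $\rho_{0+}=K$. These are the indexes used by Wong and Shen, and $K\le\rho_\alpha$. We assume that $n\ge3$ and that there are densities $s_1,\dots,s_N$ with

$$\sup_{p\in\mathscr F}\min_j\rho_\alpha(p,s_j)\le\varepsilon^2,\qquad \max(\log N,\log n)\le n\varepsilon^2.\tag{1.3}$$

In Section 3 we show that (1.3) alone yields a sieve MLE whose loss is of order $R_{\lfloor n/2\rfloor}+1/n$. The bound holds in expectation if $\alpha>0$ and with prescribed probability if $\alpha=0+$. The tolerance is of order $\varepsilon^2$, the order allowed in Wong and Shen's Theorem 4, and the statistic $S$ decides which near-maximizer is used.

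Sections 4 and 5 treat exact maximizers. Here we fall short of the rate $\varepsilon^2$ by a factor $\log(en\varepsilon^2)$, and we do not know whether this factor is needed. Both constructions are existence results. The sieves need not lie in $\mathscr F$, and no claim is made about computation.

In Section 6 we turn to the second question. Known entropy characterizations of $R_n$ assume that $K$ is comparable to a squared metric, as in Yang and Barron (1999), or prove this for a particular family, as in Jia, Polyanskiy and Wu (2023). Compton et al. (2026) remove the logarithmic loss in (1.1) for convex families with small ratio covers. We obtain upper and lower bounds in terms of local entropy for every family with $R_0<\infty$. Section 7 contains examples.

## 2. Half-samples and a covering lemma

Let $m=\lfloor n/2\rfloor$, and let $A$ and $B$ be the first and second blocks of $m$ observations. For an estimator $f$ based on $m$ observations, write $f_A$ and $f_B$ for its values on these blocks. From now on, $S(q)$ is defined with $f_1=f_A$ and $f_2=f_B$. Put $\bar p=E_pf_A$, which is a density.

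**LEMMA 2.** *Suppose that $E_pK(p,f_A)\le R$. Then, for every density $q$,*

$$E_pS(q)\le\int\bar p^2/q-1+2R.\tag{2.1}$$

*In particular, $E_pS(\bar p)\le2R$. Moreover, $q=(p+\bar p)/2$ satisfies $\int\bar p^2/q=\int p^2/q\le1+R$.*

**PROOF.** By independence, $E_p\int f_Af_B/q=\int\bar p^2/q$. Also,

$$E_ph^2(f_A,f_B)=2\int\operatorname{Var}_p(f_A^{1/2})\le2E_ph^2(p,f_A)\le2R.$$

Hence (2.1) follows from (1.2). For $q=(p+\bar p)/2$, both integrals equal

$$1+\frac12\int\frac{(p-\bar p)^2}{p+\bar p}\le1+h^2(p,\bar p),$$

and $h^2(p,\bar p)\le R$ by the convexity of $h^2$. $\square$

The negative part of $\log(p^n/s^n)$ has mean at most 1 under $p$. Markov's inequality therefore gives

$$P_p(p^n>e^xs^n)\le\{nK(p,s)+1\}/x,\qquad x>0.\tag{2.2}$$

Under (1.3), put

$$d=n\varepsilon^2,\qquad s_0=\frac1N\sum_js_j,\qquad W=\frac1N\sum_js_j^n.$$

Then $d\ge1$ and $K(p,s_0)\le2d$ on $\mathscr F$. By (1.1), there is an estimator based on $m$ observations with risk at most $3\varepsilon^2$.

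We distinguish two cases, which fix two numbers $L\ge d$ and $\tau$.

- **Case (i).** Here $0<\alpha\le1$. Put $\tau=1/(nd)$ and $L=4d/\alpha$. Constants $C$ depend only on $\alpha$.
- **Case (ii).** Here $\alpha=0+$ and a level $\delta\in(0,1)$ is given. Put $\tau=\delta/5$ and $L=3d/\tau$. Constants $C$ depend only on $\delta$.

**LEMMA 3.** *In both cases, $e^{-L}\le\tau$ and $P_p(p^n>e^LW)\le\tau$ for all $p\in\mathscr F$.*

**PROOF.** Choose $j$ with $\rho_\alpha(p,s_j)\le\varepsilon^2$. The event in question implies $p^n>e^{L-d}s_j^n$.

In case (i), $E_p(p^n/s_j^n)^\alpha\le e^{\alpha d}$, so its probability is at most $e^{2\alpha d-\alpha L}\le e^{-2d}\le\tau$. In case (ii), (2.2) bounds it by $(d+1)/(L-d)\le\tau$. The inequality $e^{-L}\le\tau$ is immediate. $\square$

The next lemma is a greedy argument of the kind used for maximal codes by Feinstein (1954).

**LEMMA 4.** *Let $W$ be any density on $\mathscr Y^n$, let $\mathscr G$ be a nonempty family of densities, and let $L,b,\gamma>0$. For each $p\in\mathscr G$, let $u_p:\mathscr Y^n\to[0,b]$ be measurable and equal to $b$ on $\{p^n>e^LW\}$. Then there are $p_1,\dots,p_J\in\mathscr G$, with $J\le1+be^L/\gamma$, such that*

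$$E_p\big(\min_ju_{p_j}-u_p\big)_+\le\gamma\qquad\text{for all }p\in\mathscr G.$$

**PROOF.** Start from any $p_1$, and let $U$ be the minimum of the functions chosen so far. Suppose that $E_p(U-u_p)_+>\gamma$ for some $p$. The integrand vanishes where $p^n>e^LW$, so $\int(U-u_p)_+W>\gamma e^{-L}$. Adding $p$ to the list lowers $\int UW$ by this amount. Since $0\le\int UW\le b$, at most $be^L/\gamma$ additions are possible. $\square$

## 3. A sieve MLE with minimax Kullback–Leibler loss

**THEOREM 1.** *Assume (1.3). There are a nonrandom sieve $\mathscr F_n$ of at most $\exp(Cn\varepsilon^2)$ densities and an $\eta$-sieve MLE $\hat q$, with $\eta=C\varepsilon^2$, such that for all $p\in\mathscr F$:*

*(i) if $\alpha>0$, then $E_pK(p,\hat q)\le C(R_m+1/n)$;*

*(ii) if $\alpha=0+$, then $P_p\{K(p,\hat q)>C(R_m+1/n)\}\le\delta$.*

*In case (ii), the sieve and the estimator depend on $\delta$.*

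**REMARKS.** (a) We always have $R_m+1/n\le4\varepsilon^2$, but the left side can be much smaller; see Example 3. The rate is minimax whenever $R_m+1/n=O(R_n)$.

(b) A sieve that supports an estimator of risk at most $r$ is itself a Kullback–Leibler net of radius $r$. So its size cannot be less than the corresponding covering number.

**PROOF OF THEOREM 1.** Choose $f$ with maximal risk $R\le R_m+1/n$. Then $nR\le4L$. For $p\in\mathscr F$, put

$$q_p=\Big(1-\frac1n\Big)\frac{p+\bar p}2+\frac{s_0}n.$$

By Lemma 2, both $\int p^2/q_p$ and $\int\bar p^2/q_p$ are at most $(1+R)(1+2/n)\le1+2R+2/n$. Hence

$$E_pS(q_p)\le4R+2/n,\qquad E_p(p^n/q_p^n)\le e^{8L+2}.\tag{3.1}$$

Define

$$G_p=\{p^n\le e^LW,\ \ q_p^n\ge e^{-12L}W\}.$$

Each of the events $\{p^n>e^{11L}q_p^n\}$ and $\{W>e^Lp^n\}$ has $P_p$-probability at most $e^{-L}$. Together with Lemma 3, this gives $P_p(G_p^c)\le3\tau$.

Let $u_p=\min\{S(q_p),d\}$ on $G_p$, and let $u_p=d$ elsewhere. Apply Lemma 4 with $b=d$ and $\gamma=1/n$. We obtain $p_1,\dots,p_J$ with $J\le1+nde^L\le e^{4L}$, and $U=\min_ju_{p_j}$ satisfies

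$$E_p(U1_{G_p})\le E_pS(q_p)+1/n\le4R+3/n.\tag{3.2}$$

Take $\mathscr F_n=\{q_{p_1},\dots,q_{p_J}\}$ and $\eta=18L/n$. Among the members of $\mathscr F_n$ whose likelihood is at least $e^{-n\eta}$ times the maximum, let $\hat q$ be the first that minimizes $S$. This is an $\eta$-sieve MLE.

Fix $p\in\mathscr F$ and put

$$\Omega=G_p\cap\Big\{\max_{q\in\mathscr F_n}q^n\le e^{5L}p^n\Big\}.$$

By Markov's inequality and a union bound, $P_p(\Omega^c)\le4\tau$. On $\Omega$ the maximal likelihood is at most $e^{6L}W$. If in addition $Y\in G_{p_j}$, then $q_{p_j}$ is among the densities over which $S$ is minimized. Consequently,

$$\min\{S(\hat q),d\}\le U\qquad\text{on }\Omega.$$

Since $\hat q\ge s_0/n$, we always have $K(p,\hat q)\le3d$. Combining this with Lemma 1 gives

$$K(p,\hat q)\le K(p,f_A)+K(p,f_B)+3\min\{S(\hat q),d\}.$$

By (3.2), therefore,

$$E_p\{K(p,\hat q)1_\Omega\}\le14R+9/n.$$

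In case (i), the complement of $\Omega$ contributes at most $12d\tau=12/n$. In case (ii), Markov's inequality shows that the loss exceeds $(14R+9/n)/\tau$ with probability at most $5\tau=\delta$. $\square$

## 4. An inequality for the Kullback–Leibler number

Theorem 5 of Wong and Shen bounds $K$ by $h^2$ times a logarithm, under a moment condition on $p/q$. In the following version, the moment condition is replaced by a quantity that does not involve $p$.

**LEMMA 5.** *Let $p,q,f_1,f_2$ be densities, and put $g=\min(f_1,f_2)$ and $X=\int(g-4q)_+^2/q$. For every $\ell\ge2$,*

$$K(p,q)\le2K(p,f_1)+2K(p,f_2)+11\ell\,h^2(p,q)+2e^{-\ell}X.$$

**PROOF.** Assume that the right side is finite, so that $g$ and $q$ are positive almost everywhere on $\{p>0\}$. Let $\phi(a,b)=a\log(a/b)-a+b\ge0$. Then $K(p,q)=\int\phi(p,q)$. We use the elementary inequality

$$\phi(a,b)\le\{2+\log_+(a/b)\}(a^{1/2}-b^{1/2})^2;\tag{4.1}$$

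compare Birgé and Massart (1998), Lemma 5. To check it, put $a=x^2b$ and differentiate the difference of the two sides, once for $x\le1$ and twice for $x\ge1$.

On $\{p\le e^\ell q\}$, (4.1) gives $\phi(p,q)\le(2+\ell)(p^{1/2}-q^{1/2})^2$.

On $\{p>e^\ell q\}$, we have $p\le3(p^{1/2}-q^{1/2})^2$ and

$$\phi(p,q)\le p\log\frac pq=2p\log\frac pg+p\log\frac{g^2}{pq}.$$

The first term is at most $2\phi(p,f_1)+2\phi(p,f_2)+4p$. Since $\log z\le\ell+e^{-\ell}z$, the second is at most

$$\ell p+e^{-\ell}g^2/q\le\ell p+32e^{-\ell}q+2e^{-\ell}(g-4q)_+^2/q.$$

Here $32e^{-\ell}q\le p$. Integrate, and note that $3(5+\ell)\le11\ell$. $\square$

## 5. Convergence rates of exact maximizers

Call the sample space *infinite* if it contains infinitely many disjoint sets of positive $\mu$-measure.

**THEOREM 2.** *Assume (1.3) and that the sample space is infinite. There is a nonrandom sieve of at most $\exp(Cn\varepsilon^2)$ densities such that every measurable maximizer $\hat q$ of the likelihood over it satisfies, for all $p\in\mathscr F$:*

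*(i) if $\alpha>0$, then $E_pK(p,\hat q)\le C\varepsilon^2\log(en\varepsilon^2)$;*

*(ii) if $\alpha=0+$, then $P_p\{K(p,\hat q)>C\varepsilon^2\log(en\varepsilon^2)\}\le\delta$.*

*In case (ii), the sieve depends on $\delta$. On an arbitrary sample space, the same bounds hold for maximizers of the log likelihood minus a nonrandom penalty with values in $[0,Cn\varepsilon^2]$.*

**PROOF.** Let $f$ be an estimator based on $m$ observations with maximal risk at most $3\varepsilon^2\le3L/n$. Put $\lambda=1/(4n)$ and $\Lambda=24eL^2$.

*Step 1: enlarging a density.* For a density $t$, let $F^t_A$ be $(f_A-2t)_+$ normalized to have integral 1. If this function vanishes almost everywhere, let $F_A^t=t$. Define $F_B^t$ likewise.

The map

$$q\mapsto(1-2\lambda)t+\lambda s_0+\lambda E_qF^t_A$$

sends densities to densities. Its Lipschitz constant in $L_1(\mu)$ is at most $\lambda m<1$. Let $t^+$ be its fixed point, in the version given by the right side. Then

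$$(t^+)^n\ge t^n/2,\qquad t^+\ge t/2,\qquad t^+\ge\lambda s_0,\qquad h^2(t,t^+)\le1/n.\tag{5.1}$$

By independence of the two blocks,

$$E_{t^+}\int\frac{F^t_AF^t_B}{t^+}=\int\frac{(E_{t^+}F^t_A)^2}{t^+}\le\frac1\lambda.$$

Hence the set $V_t=\{\int F^t_AF^t_B/t^+>4n\Lambda\}\subset\mathscr Y^n$ satisfies

$$\int_{V_t}(t^+)^n\le1/\Lambda.\tag{5.2}$$

Since $(a-2b)_+\le2(a^{1/2}-b^{1/2})^2$, the normalizing constant of $F_A^t$ is at most $2h^2(f_A,t)$. Also $4t^+\ge2t$. It follows that, outside $V_t$,

$$\int\frac{\{\min(f_A,f_B)-4t^+\}_+^2}{t^+}\le16n\Lambda\,h^2(f_A,t)\,h^2(f_B,t).\tag{5.3}$$

*Step 2: constructing a weighted sieve.* For a finite list of densities $t_j$ with weights $w_j>0$, put

$$M=\max_jw_j(t_j^+)^n.$$

Let $V$ be the set of samples that belong to $V_{t_j}$ for some index $j$ attaining this maximum. Put $\Phi=\int_VM$.

Start with the list $(s_j,1/N)$, $j\le N$. By (5.2),

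$$\Lambda\Phi+\sum_jw_j\le2.\tag{5.4}$$

We shall enlarge the list while preserving (5.4). For $p\in\mathscr F$, let

$$\Omega_p=\{e^{-3L}\le M/p^n<e^{2L}\}.$$

We have $M\ge W/(2N)$ and $E_p(M/p^n)\le2$. Lemma 3 therefore gives $P_p(\Omega_p^c)\le2\tau$.

Suppose that $P_p(V\cap\Omega_p)>1/L$ for some $p\in\mathscr F$. Cover $[e^{-3L},e^{2L})$ by at most $6L$ intervals $[w/e,w)$ with $w\ge e^{-3L}$. For one of them, the set

$$T=V\cap\{w/e\le M/p^n<w\}$$

has $P_p(T)\ge1/(6L^2)$. Thus

$$\int_TM\ge\frac{w}{6eL^2}=\frac{4w}\Lambda.$$

Add the pair $(p,2w)$ to the list. By (5.1), it is the unique maximizer on $T$. A sample in the new set $V$ is of one of two kinds. Either it lies in $V_p$ and the new pair is a maximizer, or it lies in the old set $V\setminus T$ and $M$ is unchanged there. By (5.2), the new value of $\Phi$ is at most

$$\Phi-\frac{4w}\Lambda+\frac{2w}\Lambda.$$

The sum of the weights increases by $2w$, so (5.4) is preserved.

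Each addition has weight at least $2e^{-3L}$, so the process stops after at most $e^{3L}$ additions. The final list has at most $e^{4L}$ members, its weights lie in $[e^{-3L},2]$, and

$$P_p(V\cap\Omega_p)\le1/L\qquad\text{for all }p\in\mathscr F.\tag{5.5}$$

*Step 3: the penalized estimator.* Let $\hat\jmath$ maximize $w_j(t_j^+)^n$, and write $t=t_{\hat\jmath}$ and $q=t^+$. This is a penalized sieve MLE with penalty $\log(2/w_j)\in[0,4L]$.

Fix $p\in\mathscr F$. On $\Omega_p$ we have $q^n\ge e^{-4L}p^n$. For a fixed density $s$ with $h^2(p,s)\ge14L/n$, Markov's inequality applied to $(s^n/p^n)^{1/2}$ gives

$$P_p(s^n\ge e^{-4L}p^n)\le e^{2L-nh^2(p,s)/2}\le e^{-5L}.$$

A union bound over the list yields an event $\Omega'\subset\Omega_p$, of probability at least $1-3\tau$, on which

$$h^2(p,q)\le14L/n,\qquad h^2(p,t)\le30L/n.$$

On $\Omega'\setminus V$, apply Lemma 5 with $f_1=f_A$, $f_2=f_B$ and $\ell=2+\log(\Lambda L)$. By (5.3),

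$$X\le16n\Lambda\{2K(p,f_A)+60L/n\}\{2K(p,f_B)+60L/n\}.$$

The two factors in braces are independent, so the right side has mean at most $C\Lambda L^2/n$. Hence

$$E_p\{K(p,q)1_{\Omega'\setminus V}\}\le C(L/n)\log(eL).$$

On $\Omega'\cap V$, apply Lemma 5 with $f_1=f_2=s_j$, where $K(p,s_j)\le\varepsilon^2$. Since $q\ge s_j/(4nN)$, we have $X\le4nN$. The choice $\ell=2+\log(4n^2N)\le7L$ gives $K(p,q)\le CL^2/n$. By (5.5), this event contributes at most $CL/n$ to the expectation. Altogether,

$$E_p\{K(p,q)1_{\Omega'}\}\le C\varepsilon^2\log(ed).\tag{5.6}$$

On every sample, $K(p,q)\le2d+\log(4n)\le5d$. Thus (5.6) proves the penalized form of (i), because $\tau=1/(nd)$. Markov's inequality proves the penalized form of (ii), with exceptional probability at most $4\tau$.

*Step 4: removing the penalty.* If the sample space is infinite, there are sets $E$ with $0<\mu(E)<\infty$ and $\int_Es_0$ arbitrarily small. For $p\in\mathscr F$, the data processing inequality gives

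$$\Big(\int_Ep\Big)\log\Big(1\Big/\int_Es_0\Big)\le K(p,s_0)+\log2\le2d+\log 2.$$

We may therefore choose $E$ so that, for every $p\in\mathscr F$, the sample meets $E$ with probability at most $\tau$. Take the sieve

$$\tilde q_j=a_jt_j^++(1-a_j)\frac{1_E}{\mu(E)},\qquad a_j=(w_j/2)^{1/n}.$$

When the sample misses $E$, we have $\tilde q_j^n=(w_j/2)(t_j^+)^n$. The maximizing indices are then exactly those of Step 3. Finally,

$$K(p,\tilde q_j)\le K(p,t_j^+)+4L/n\le5d+4L/n.$$

The additional exceptional event contributes at most $C/n$ in case (i). In case (ii), it raises the exceptional probability to at most $5\tau=\delta$. $\square$

## 6. Upper and lower bounds in terms of local entropy

Condition (1.3) is not assumed in this section. Let $N(r,\mathscr G)\ge1$ be the least number of densities $s_j$, not necessarily in $\mathscr G$, such that $\min_jK(p,s_j)\le r$ for every $p\in\mathscr G$.

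The first result is a lower bound. It can be applied to any neighborhood in the model, and it needs no integrability condition.

**THEOREM 3.** *Suppose that $K(p,q_0)\le r$ for all $p\in\mathscr G$, where $q_0$ is a density. If an estimator based on $m$ observations has risk at most $R>0$ on $\mathscr G$, then*

$$\log N(16R,\mathscr G)\le8mr+7.$$

**PROOF.** The case $m=0$ is trivial. Otherwise, take $n=2m$, $W=q_0^n$ and $L=4(nr+1)$, and put

$$G_p=\{p^n\le e^LW,\ \ S(\bar p)\le8R\}.$$

By (2.2) and Lemma 2, $P_p(G_p)\ge1/2$. Apply Lemma 4 with $u_p=1_{G_p^c}$, $b=1$ and $\gamma=1/8$. This gives $p_1,\dots,p_J$, with $J\le9e^L$, such that

$$P_p\Big(\bigcup_jG_{p_j}\Big)\ge3/8\qquad\text{for all }p\in\mathscr G.$$

On the other hand, $K(p,f_A)+K(p,f_B)>8R$ has probability at most $1/4$. Hence, for each $p$, there are a sample and an index $j$ for which

$$S(\bar p_j)\le8R,\qquad K(p,f_A)+K(p,f_B)\le8R.$$

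Lemma 1 gives $K(p,\bar p_j)\le16R$. So $\bar p_1,\dots,\bar p_J$ is the required net. $\square$

Define the local entropy and the sample complexity by

$$H(r)=1+\sup_q\log N\big(r/16,\{p\in\mathscr F:K(p,q)\le r\}\big),\qquad n^*(r)=\min\{k:R_k<r\}.$$

The supremum is over all densities $q$. Put $\Delta(r)=\sup_{t\ge r}H(t)/t$.

**THEOREM 4.** *Suppose that $R_0<\infty$. For $r>0$, let $J$ be the least nonnegative integer with $2^Jr>R_0$. Then*

$$H(r)\le8+8r\,n^*(r/256),\qquad n^*(r)\le\sum_{j=1}^J\big\lceil32\Delta(2^jr)\big\rceil.$$

**PROOF.** The first inequality is Theorem 3 with $R=r/256$.

For the second, we aggregate over nets around a preliminary estimator. Compton et al. (2026, Section 6.1) use a single such step, with a Hellinger neighborhood. Here the neighborhoods are Kullback–Leibler balls and the step is iterated.

Assume that the sum is finite. There is a density $q_0$ with $\sup_{\mathscr F}K(p,q_0)<2^Jr$. It suffices to prove the following claim for $\rho=2^jr$, $1\le j\le J$.

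*Claim.* From an estimator $f$ with finitely many values and maximal risk at most $\rho$, and $k=\lceil32\Delta(\rho)\rceil$ further observations, one can construct an estimator with finitely many values and maximal risk less than $\rho/2$.

Condition on $f$. Put $r_i=2^i\rho$ for $0\le i\le I=J-j$. Define

$$\mathscr G_i=\{p\in\mathscr F:K(p,f)\le r_i\}\quad(i<I),\qquad \mathscr G_I=\mathscr F.$$

Each $\mathscr G_i$ lies in a ball of radius $r_i$. It therefore has a net of radius $r_i/16$ and cardinality $N_i\le e^{H(r_i)}$. Give each point of this net the weight $2^{-i-1}/N_i$, and apply (1.1) to the new observations.

Let $i$ be the least index with $p\in\mathscr G_i$. Then $r_i\le\rho+2K(p,f)$. Since $\rho\Delta(\rho)\ge1$,

$$\log N_i+(i+1)\log2\le H(r_i)+2^i\le2\Delta(\rho)r_i.$$

The conditional risk is thus at most $r_i/16+r_i/16$. The unconditional risk is at most $3\rho/8$.

The resulting estimator is a mixture of finitely many fixed densities. By compactness of the simplex, there is a finite set of weight vectors such that every weight vector $a$ satisfies $a\le e^{\rho/16}a'$, coordinatewise, for some $a'$ in the set. Replace $a$ by the first such $a'$. The estimator now has finitely many values, and its risk is at most $7\rho/16$. $\square$

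**COROLLARY 1.** *Suppose that $R_0<\infty$. Let $G:(0,\infty)\to[1,\infty)$ be nonincreasing and satisfy $G(r/2)\le cG(r)$ for some constant $c$. Then*

$$n^*(r)=O\big(G(r)/r\big)\ \text{ as }r\to0\qquad\Longleftrightarrow\qquad\sup_{r>0}H(r)/G(r)<\infty.$$

*In particular, $R_n=O(1/n)$ if and only if $H$ is bounded.*

**PROOF.** If $H\le c'G$, then $\Delta(t)\le c'G(t)/t$. The sum in Theorem 4 is at most $J+32c'G(r)/r$, and $J=O(\log(1/r))$.

Conversely, the first inequality of Theorem 4 and the doubling condition bound $H/G$ for small $r$. The same inequality bounds $H$ on compact subintervals of $(0,\infty)$. Finally, $H(r)=1$ for $r>16R_0$. $\square$

With $r=\varepsilon^2$, Corollary 1 says that the equation $H(\varepsilon^2)\asymp n\varepsilon^2$ governs the minimax rate from both sides, with no logarithmic gap.

## 7. Some examples

**EXAMPLE 1** (Finite families). Let $\mathscr F$ consist of $N\ge n$ arbitrary densities. Then (1.3) holds with $\alpha=1$ and $\varepsilon^2=(\log N)/n$.

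Theorem 1 gives a fixed list of at most $N^C$ densities from which one can select with risk at most $C(\log N)/n$. This is the order of (1.1). On an infinite sample space, Theorem 2 gives such a list on which the ordinary MLE has risk at most

$$C\,\frac{\log N\,\log(e\log N)}n.$$

By comparison, mixing each density with a small multiple of $s_0$ and converting a Hellinger bound through (4.1) gives only $(\log N)^2/n$.

**EXAMPLE 2** (Bracketing). Suppose that $p\le v$ and $\|v^{1/2}-p^{1/2}\|_2\le u\le1$. As in Example 4 of Wong and Shen, put $s=v/\int v$. Then $h(p,s)\le2u$ and $p\le4s$, so

$$\rho_1(p,s)=\int(p^{1/2}-s^{1/2})^2\{1+(p/s)^{1/2}\}^2\le36u^2.$$

If the bracketing Hellinger entropy of $\mathscr F$ at $u$ is at most $nu^2$, and $nu^2\ge\log n$, then (1.3) holds with $\alpha=1$ and $\varepsilon=6u$. Theorem 1 gives Kullback–Leibler risk $O(u^2)$. This is the rate that Wong and Shen obtained for squared Hellinger loss. The entropy integral need not converge.

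**EXAMPLE 3** (Parametric families). Suppose that, for all $u\le1$ and $p\in\mathscr F$, the Hellinger ball of radius $48u$ about $p$ in $\mathscr F$ is covered by a bounded number of brackets of size $u$.

The part of $\mathscr F$ in a Kullback–Leibler ball of radius $r$ has Hellinger diameter at most $2r^{1/2}$. Example 2, with $u=\min(r,1)^{1/2}/24$, shows that $H$ is bounded and $R_0<\infty$. Corollary 1 gives $R_n=O(1/n)$.

Iterating the local coverings shows that (1.3) holds with $\alpha=1$ and $n\varepsilon^2=O(\log n)$. By Theorem 1, a sieve MLE on a sieve of polynomial size has risk $O(1/n)$. Neither smoothness nor a common support is required. For instance, the result applies to the uniform densities on $[0,\theta]$, $1\le\theta\le2$, for which the unrestricted MLE has infinite loss almost surely when $\theta>1$.

**EXAMPLE 4** (An integrable envelope). Suppose that $p\le v$ for all $p\in\mathscr F$, with $\kappa=\int v<\infty$. Let densities $t_1,\dots,t_N$ form a Hellinger net of radius $\varepsilon_n\le1/2$, where $\max(1,\log N)\le n\varepsilon_n^2$. Put

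$$s_j=(1-\varepsilon_n^2)t_j+\varepsilon_n^2v/\kappa.$$

By (4.1), condition (1.3) holds with $\alpha=0+$ and

$$\varepsilon^2=6\varepsilon_n^2\{2+\log(\kappa/\varepsilon_n^2)\}.$$

Theorem 1 yields, with prescribed probability, the rate $\varepsilon_n\{\log(1/\varepsilon_n)\}^{1/2}$ for $K^{1/2}$. This is the rate announced in the introduction of Wong and Shen; their Corollary 1 states $\varepsilon_n\log(1/\varepsilon_n)$. Whenever the minimax risk is smaller, Theorem 1 gives the smaller rate $(R_m+1/n)^{1/2}$.
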